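\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\blk}{\operatorname{blkdiag}}
\allowdisplaybreaks

\begin{document}
\title{A Factorization Proof of the Deterministic Equivalent for GSVD-Based MIMO-NOMA with Rician Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average rates of a two-user multiple-input multiple-output (MIMO) non-orthogonal multiple access (NOMA) downlink with generalized singular value decomposition (GSVD) precoding depend on the Cauchy transform of the generalized singular values of the channels. For Rician fading, Rao, Ding, Cumanan and Dai derived fixed-point equations for this transform from operator-valued free probability. This paper gives a direct proof of their result. The scattered component is split into a creation and an annihilation operator, and the fixed-point equations then say that the linearized channel factors into three explicit terms. For the free model the factorization is exact, and a geometric series proves the equations and the uniqueness of their solution under natural sign conditions. For the Gaussian channel, the same series, truncated, bounds the approximation error. The proof covers arbitrary line-of-sight matrices and every spectral parameter with negative real part, provided that the users together have more antennas than the base station. At a fixed spectral parameter, the entrywise error is $O(1/n)$ if this surplus is at least a fixed fraction of the total number $n$ of antennas.
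\end{abstract}

\begin{IEEEkeywords}
Cauchy transform, creation operators, deterministic equivalent, GSVD, MIMO, NOMA, Rician fading.
\end{IEEEkeywords}

\section{Introduction}
A multiple-input multiple-output (MIMO) base station that uses non-orthogonal multiple access (NOMA) superposes the signals of its users, and its precoder has to keep the spatial streams apart. For two users, the generalized singular value decomposition (GSVD) does this by turning both links into parallel scalar subchannels. The rates are then functions of the generalized singular values (GSVs) of the two channel matrices. Their large-array distribution was found for Rayleigh fading in \cite{Chen}. Rao, Ding, Cumanan and Dai \cite{Rao} added line-of-sight (LoS) components. Their main result, Theorem~3 of \cite{Rao}, is a system of equations for the Cauchy transform of a free deterministic equivalent of the channel. Their Theorem~6 is the version for a base station with more antennas than either user, and their Theorem~2 connects the free model to the random channel. The method was carried over to channels with reconfigurable surfaces in \cite{Wang}.

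The difficulty is that the GSVs involve the inverse of a noncentral Gram matrix, with no noise term to regularize it. The proof in \cite{Rao} linearizes twice and then invokes the convergence theorem of \cite{Lu}, freeness with amalgamation, the operator-valued R-transform and subordination \cite{BMS}. Other established methods work with the resolvent. For regularized Rician Gram matrices under boundedness assumptions on the LoS part, see \cite{HLN} and the Gaussian argument of \cite{Dumont}, which rests on integration by parts and the Poincar\'e--Nash inequality. For linearizations with a singular spectral parameter, see \cite{EKN,LVP}. These methods show that the resolvent nearly solves a nonlinear equation, and then show that a near solution is close to an exact one. We go in the opposite direction: from a solution of the equation we write down the inverse. The contributions are as follows, where the users have $M_1$ and $M_2$ antennas, the base station has $N<M_1+M_2$, and the spectral parameter has negative real part.

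\begin{itemize}
\item The equations of \cite[Theorems 3 and 6]{Rao} are proved together from one factorization, in all such dimensions and for all LoS matrices. The same step shows that the free resolvent exists and that the solution is unique under natural sign conditions. Both facts are left implicit in \cite{Rao}.
\item The same factorization treats the random channel. At a fixed spectral parameter it gives an entrywise error $O(1/n)$, where $n=M_1+M_2+N$, if $(M_1+M_2-N)/n$ is bounded away from zero. The bound is uniform in the LoS matrices. Without the condition on the surplus, the trace that gives the Cauchy transform is still approximated within $o(n)$.
\item The only tools are Brouwer's fixed-point theorem, Gaussian integration by parts and elementary inequalities. There is no use of cumulants, subordination, asymptotic freeness, concentration of traces or analytic continuation.
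\end{itemize}

Several ingredients come from earlier work. Computing with creation operators on Fock space is due to Voiculescu \cite{VDN}, and our exact factorization is in the spirit of Haagerup's proof of the additivity of the R-transform \cite{Haagerup} and of Lehner's norm formula \cite{Lehner}. That matrix oscillators obey the free relations at large size is familiar in physics \cite{GG,HS}. The closest rigorous technique known to us is that of Bandeira \emph{et al.} \cite{BKNPW}, who represent Gaussian matrices by creation and annihilation operators on polynomials to bound their norms. The positivity used in Lemma~\ref{lem:sol} is standard for matrix Dyson equations; see \cite{HRS,EKN}. What we add is the use of the truncated free series as an approximate inverse of the Gaussian matrix.

\section{System Model}
The channel of user $i\in\{1,2\}$ is $H_i=\bar H_i+\widetilde H_i\in\C^{M_i\times N}$. The LoS matrices $\bar H_i$ are deterministic and arbitrary. The entries of $\widetilde H_1$ and $\widetilde H_2$ are independent $\mathcal{CN}(0,1)$ variables. Stacking the two users gives $H=\bar H+\widetilde H\in\C^{M\times N}$. Throughout,
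\begin{equation}
M=M_1+M_2,\quad n=M+N,\quad d=M-N\ge1 .
\end{equation}

Almost surely $H$, $H_1$ and $H_2$ have full rank. The GSVD then provides an invertible precoder $V$ such that $V^HH_1^HH_1V$ and $V^HH_2^HH_2V$ are diagonal, with entries $\alpha_j$ and $1-\alpha_j$ in $[0,1]$. Exactly $S=\min\{M_1,N\}+\min\{M_2,N\}-N$ of the $\alpha_j$ lie in $(0,1)$; we list these first. The GSVs are $\omega_j=\alpha_j/(1-\alpha_j)$ for $j\le S$, and their Cauchy transform is
\begin{equation}
G_\omega(z)=\frac1S\,\E\sum_{j=1}^S\frac1{z-\omega_j},\qquad \re z<0 .
\end{equation}
With successive interference cancellation at user 1, the average rates in \cite{Rao} can be written, in nats, as
\begin{align}
\bar R_1&=\E\sum_{j=1}^S\log\Big(1+\frac{l_1\rho_1\omega_j}{1+\omega_j}\Big),\label{eq:R1}\\
\bar R_2&=\E\sum_{j=1}^S\log\frac{1+\omega_j+\rho_2}{1+\omega_j+l_1\rho_2}.\label{eq:R2}
\end{align}
Here $l_1\in(0,1)$ is the power share of user 1, and $\rho_i$ is the signal-to-noise ratio of user $i$ after path loss and power normalization.

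\section{Performance Analysis}
For a square matrix $B$, let $\re B=(B+B^H)/2$, and let $\diag\{B\}$ be its diagonal part. We use repeatedly that $\re B\succeq\delta I$ with $\delta>0$ implies $\|B^{-1}\|\le1/\delta$ and $\re B^{-1}\succ0$. An $n\times n$ matrix is divided into blocks $B_{MM},B_{MN},B_{NM},B_{NN}$ of the indicated sizes. Fix $z$ with $\re z<0$, and put
\begin{equation}\label{eq:c}
\kappa=\min\{1,-\re z\},\ \ \lambda=\max\{1,|z|\},\ \ c=\frac{\kappa d^2}{\lambda^2n^2}.
\end{equation}
Thus $0<c\le\kappa\le1$.

\subsection{Free Probability and Creation Operators}
Define
\begin{align}
X&=\frac1{\sqrt n}\begin{pmatrix}0&\widetilde H\\-\widetilde H^H&0\end{pmatrix},\\
\eta(B)&=\frac1n\blk\{(\Tr B_{NN})I_M,\ (\Tr B_{MM})I_N\}.
\end{align}
The linear map $\eta$ preserves positive semidefiniteness, and $\|\eta(B)\|\le\|B\|$. Let $\mathcal I$ be the set of positions $(p,q)$ in the two off-diagonal blocks. We consider two models, each on an inner product space $\mathcal F$ with a unit vector $\Omega$.

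In the \emph{Gaussian model}, $\mathcal F$ is the space of polynomials in the entries $X_{pq}$, $(p,q)\in\mathcal I$, with $\langle f,g\rangle=\E\{\bar fg\}$ and $\Omega=1$. The entries of $X$ act by multiplication.

In the \emph{free model}, which is the free deterministic equivalent of \cite{Rao}, the entries of $\widetilde H$ are replaced by free circular elements of unit variance. We use their standard realization \cite{VDN}. The Hilbert space $\mathcal F$ has an orthonormal basis of finite words in the alphabet $\mathcal I$, and $\Omega$ is the empty word. The operator $\ell_{pq}$ prepends the letter $(p,q)$, and $\sqrt nX_{pq}=\ell_{pq}-\ell_{qp}^*$. The expectation is $\phi(\cdot)=\langle\Omega,\cdot\,\Omega\rangle$, applied entrywise to matrices.

In both models, matrices act on $\mathcal F^n$, and $v\in\C^n$ is identified with the constant vector $v\Omega$. The next lemma shows how little the models differ.

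\begin{lemma}\label{lem:a}
In each model there is an $n\times n$ matrix $a$ of operators on $\mathcal F$, with adjoint $a^*$, such that $a^*$ annihilates constant vectors and
\begin{equation}\label{eq:a}
X=a-a^*,\qquad a^*Ba=\eta(B)+\Delta(B)
\end{equation}
for all $B\in\C^{n\times n}$. In the free model, $a$ is bounded and $\Delta=0$. In the Gaussian model, $a$ raises the degree by at most one, and every $u\in\mathcal F^n$ of degree at most $k$ satisfies
\begin{equation}\label{eq:Delta}
\|\Delta(B)u\|\le\frac kn\|B\|\,\|u\| .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:a}.
\end{proof}

\subsection{Linearization}
For a deterministic $N\times N$ matrix $D\succeq0$, let
\begin{equation}
T=\begin{pmatrix}zI_{M_1}&0&-H_1\\0&-I_{M_2}&-H_2\\-H_1^H&-H_2^H&D\end{pmatrix}.
\end{equation}
If $H_2^HH_2+D$ is invertible, the first diagonal block of $T^{-1}$ is $(T^{-1})_{11}=(zI-L)^{-1}$, where $L=H_1(H_2^HH_2+D)^{-1}H_1^H$. The case $M_2\ge N$ of \cite{Rao} is $D=0$. Their case $M_2<N$ is $D=\epsilon^2F^HF$, where $F=(I_{N-M_2},0)$ and $\epsilon>0$.

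The unknowns of the fixed-point system are diagonal matrices $E_{1,1}$, $E_{2,2}$, $E_{1,2}$ of sizes $M_1$, $M_2$, $N$. With $e_{ij}=\Tr E_{i,j}$, the system is
\begin{subequations}\label{eq:sys}
\begin{align}
E_{1,1}&=\diag\{((z-e_{12})I-\bar H_1A_1^{-1}\bar H_1^H)^{-1}\},\\
E_{1,2}&=\diag\{(A_1-(z-e_{12})^{-1}\bar H_1^H\bar H_1)^{-1}\},\\
E_{2,2}&=\diag\{(\bar H_2(A_2-D)^{-1}\bar H_2^H\notag\\
&\hspace{7em}-(1+e_{12})I)^{-1}\},\label{eq:E22}\\
A_1&=(1+e_{12})^{-1}\bar H_2^H\bar H_2+D-(e_{11}+e_{22})I,\\
A_2&=(z-e_{12})^{-1}\bar H_1^H\bar H_1+(e_{11}+e_{22})I.
\end{align}
\end{subequations}
Call a solution \emph{admissible} if $\re e_{12}>0>\re(e_{11}+e_{22})$. For $D=0$, \eqref{eq:sys} is the system of \cite[Theorem 3]{Rao}. For $D=\epsilon^2F^HF$ it is that of \cite[Theorem 6]{Rao}, where $E_{2,2}$ is called $\mathbf E_{2,2}^{(1)}$ and the inverse in \eqref{eq:E22} is expanded by Woodbury's identity as
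\[
A_2^{-1}-\epsilon^2A_2^{-1}F^H(\epsilon^2FA_2^{-1}F^H-I)^{-1}FA_2^{-1}.
\]

It is convenient to rescale $T$. With $\Lambda=\blk\{-zI_{M_1},I_{M_2}\}$, set
\begin{align}
K&=\blk\{-I_M,\tfrac{1}{\sqrt n}I_N\}\,T\,\blk\{I_M,\tfrac1{\sqrt n}I_N\}\notag\\
&=\bar K+X,\qquad
\bar K=\begin{pmatrix}\Lambda&\bar H/\sqrt n\\-\bar H^H/\sqrt n&D/n\end{pmatrix}.\label{eq:K}
\end{align}
The three diagonal blocks of $K^{-1}$ are those of $T^{-1}$ multiplied by $-1$, $-1$ and $n$. The system then becomes one equation for $\Gamma\in\C^{n\times n}$:
\begin{equation}\label{eq:dyson}
\Gamma^{-1}=\bar K+\eta(\Gamma),\qquad\re\Gamma\succ0 .
\end{equation}

\begin{lemma}\label{lem:lin}
(i) The relation $\diag\{\Gamma\}=\blk\{-E_{1,1},-E_{2,2},nE_{1,2}\}$ is a bijection between the solutions of \eqref{eq:dyson} and the admissible solutions of \eqref{eq:sys}.

(ii) In either model, the linearization $\mathbf C-\mathbf J$ of \cite{Rao} is invertible if and only if $T$ is. The three blocks of its inverse that define $E_{1,1}$, $E_{2,2}$, $E_{1,2}$ in \cite{Rao} are the diagonal blocks of $T^{-1}$, in this order.
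\end{lemma}
\begin{proof}
See Appendix \ref{app:lin}.
\end{proof}

\subsection{Obtaining $G_\omega(z)$ by Factorization}
If $\Gamma$ solves \eqref{eq:dyson}, then expanding the product and using \eqref{eq:a} gives
\begin{equation}\label{eq:fact}
\boxed{K=(I-a^*\Gamma)\,\Gamma^{-1}\,(I+\Gamma a)+\Delta(\Gamma).}
\end{equation}
Indeed, the product is $\Gamma^{-1}+X-\eta(\Gamma)-\Delta(\Gamma)$. The proof has three steps.
\begin{itemize}
\item Find $\Gamma$, together with a norm in which $\Gamma a$ contracts.
\item In the free model, invert \eqref{eq:fact}. This gives $K^{-1}v=\sum_{k\ge0}(-\Gamma a)^k\Gamma v$, and only the first term has a nonzero expectation.
\item In the Gaussian model, stop the series after a number of terms proportional to $n$. The result solves $Ku=v$ up to $O(1/n)$.
\end{itemize}
The first step is the following lemma.

\begin{lemma}\label{lem:sol}
Equation \eqref{eq:dyson} has a solution. Every solution satisfies $\re\Gamma^{-1}\succeq cI$, and hence $\|\Gamma\|\le1/c$. For each $\Theta\in\{\Gamma,\Gamma^H\}$ there is a Hermitian matrix $P$ with
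\begin{equation}\label{eq:P}
I\preceq P\preceq3c^{-2}I,\qquad\eta(\Theta^HP\Theta)=P-I .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:sol}.
\end{proof}

The third step also needs one moment of the inverse.

\begin{lemma}\label{lem:inv}
In the Gaussian model, $K$ is almost surely invertible. If $d\ge2$, then $(\E\|K^{-1}\|^2)^{1/2}\le31/c$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:inv}.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $M_1+M_2>N$, $\re z<0$ and $D\succeq0$, and let $\bar H_1,\bar H_2$ be arbitrary.

(a) The system \eqref{eq:sys} has exactly one admissible solution.

(b) In the free model, $T$ has a bounded inverse, and this solution is given by
\[
\diag\{\phi(T^{-1})\}=\blk\{E_{1,1},E_{2,2},E_{1,2}\}.
\]

(c) In the Gaussian model, suppose that $d\ge2$, and write $\diag\{\E\,T^{-1}\}=\blk\{\hat E_{1,1},\hat E_{2,2},\hat E_{1,2}\}$. Then each of
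\[
\|\hat E_{1,1}-E_{1,1}\|,\quad\|\hat E_{2,2}-E_{2,2}\|,\quad n\|\hat E_{1,2}-E_{1,2}\|
\]
is at most $C_0c^{-10}/n$, where $C_0$ is an absolute constant and $c$ is given by \eqref{eq:c}.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:lin}, part (b) is Theorems 3 and 6 of \cite{Rao}. Part (c) is a quantitative form of their Theorem 2 for the three blocks that enter the equations. If the antenna numbers grow in fixed proportions, as in the simulations of \cite{Rao}, then $c$ is constant and the error is $O(1/n)$. We have not optimized the constants. As in \cite{Rao}, convergence of a particular iteration for solving \eqref{eq:sys} is not proved.
\end{remark}

Theorem~\ref{thm:main} allows $D=0$ even if $M_2<N$, so one formula gives $G_\omega$ in both antenna regimes.

\begin{theorem}\label{thm:G}
Let $d\ge2$ and $\re z<0$. Take the admissible solution of \eqref{eq:sys} with $D=0$, and put
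\[
\hat G(z)=\frac1S\Big(e_{11}-\frac{\max\{M_1-N,0\}}z\Big).
\]
Then $|G_\omega(z)-\hat G(z)|\le C_0c^{-10}/S$. Moreover, the admissible solution is continuous in $(z,D)$, so the limit $\epsilon\to0$ taken in \cite{Rao} is the solution for $D=0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:G}.
\end{proof}

No growth regime is specified in \cite{Rao}. The next result is not needed for the theorems above. It shows that their approximation of $M_1^{-1}\E\Tr(zI-L)^{-1}$ by $e_{11}/M_1$ holds whenever $M_1/n$ is bounded away from zero, however small the surplus $d$ is.

\begin{theorem}\label{thm:all}
For $\re z<0$, $d\ge1$ and $D\succeq0$, the admissible solution satisfies $|\E\Tr(T^{-1})_{11}-e_{11}|\le C_zn^{20/21}$, where $C_z$ depends only on $z$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:all}.
\end{proof}

\subsection{The Average Rates}
Writing the logarithms in \eqref{eq:R1} and \eqref{eq:R2} as integrals of $(s+\omega_j)^{-1}$, as in \cite{Rao}, gives
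\begin{align}
\bar R_1&=S\log(1+l_1\rho_1)+S\int_{1/(1+l_1\rho_1)}^1G_\omega(-s)\,ds,\\
\bar R_2&=-S\int_{1+l_1\rho_2}^{1+\rho_2}G_\omega(-s)\,ds .
\end{align}
Both ranges of integration are compact subsets of $(0,\infty)$. For $d\ge2$, Theorem~\ref{thm:G} therefore shows that replacing $G_\omega$ by $\hat G$ changes each rate by at most a constant that depends only on $\rho_1$, $\rho_2$ and a positive lower bound for $d/n$. The error per subchannel is then $O(1/S)$.

\section{The Special Case of Rayleigh Fading}
If $\bar H=0$ and $D=0$, then \eqref{eq:sys} gives $e_{11}=M_1/(z-e_{12})$, $e_{22}=-M_2/(1+e_{12})$ and $e_{12}=-N/(e_{11}+e_{22})$. Hence
\begin{equation}
d\,e_{12}^2+\big(M_1-N-(M_2-N)z\big)e_{12}+Nz=0 .
\end{equation}
Any root with positive real part yields an admissible solution, so by Theorem~\ref{thm:main}(a) there is exactly one such root. This fixes the branch of the square root in the closed form of \cite[Theorem 9]{Rao}. As a check, at $z=-1$ the root is $N/d$, which is the known value of $\E\Tr(H^HH)^{-1}$.

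\section{Conclusion}
When $M_1+M_2>N$ and $\re z<0$, the fixed-point equations for the GSVs of two Rician channels express the factorization \eqref{eq:fact}. Inverting it proves the exact result for the free model. Inverting it approximately proves the result for the random channel, with an error $O(1/n)$ for proportionally growing arrays that is uniform in the LoS components.

\appendices

\section{Proof of Lemma \ref{lem:a}}\label{app:a}
In both models we set $a_{pq}=0$ for $(p,q)\notin\mathcal I$. Note that $(a^*)_{pq}=a_{qp}^*$ and
\begin{equation}\label{eq:aBa}
(a^*Ba)_{pq}=\sum_{r,s}B_{rs}\,a_{rp}^*a_{sq}.
\end{equation}

In the free model, take $a_{pq}=\ell_{pq}/\sqrt n$. Then $X=a-a^*$ and $a_{pq}^*\Omega=0$. For $(r,p),(s,q)\in\mathcal I$ we have $a_{rp}^*a_{sq}=\delta_{rs}\delta_{pq}/n$, so \eqref{eq:aBa} equals $\eta(B)_{pq}$.

In the Gaussian model, let $\partial_{pq}$ be the partial derivative in the polynomial variable $X_{pq}$. Integration by parts reads $\E\{\overline{X_{pq}}f\}=\E\{\partial_{pq}f\}/n$. Since $\overline{X_{pq}}=-X_{qp}$, we have $\partial_{pq}\bar g=-\overline{\partial_{qp}g}$. Applying integration by parts to $\bar gf$ therefore shows that
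\[
a_{pq}=X_{pq}+\tfrac1n\partial_{qp}\quad\text{has adjoint}\quad a_{pq}^*=\tfrac1n\partial_{pq}.
\]
Again $X=a-a^*$ and $a_{pq}^*\Omega=0$. Now $a_{rp}^*a_{sq}=\delta_{rs}\delta_{pq}/n+a_{sq}a_{rp}^*$ for $(r,p),(s,q)\in\mathcal I$. So \eqref{eq:a} holds with
\[
\Delta(B)_{pq}=\sum_{r,s}B_{rs}\,a_{sq}a_{rp}^*,
\]
which does not raise the degree.

The self-adjoint operator $n\sum_{p,q}a_{pq}a_{pq}^*$ sends a monomial of degree $j$ to $j$ times itself plus terms of lower degree. On polynomials of degree at most $k$, its eigenvalues are thus $0,\dots,k$. For such a polynomial $f$, it follows that $\sum_{p,q}\|a_{pq}^*f\|^2\le(k/n)\|f\|^2$. If $u,u'\in\mathcal F^n$ have degree at most $k$, the Cauchy--Schwarz inequality gives
\begin{align*}
&|\langle u',\Delta(B)u\rangle|=\Big|\sum_{p,q}\sum_{r,s}B_{rs}\langle a_{sq}^*u'_p,a_{rp}^*u_q\rangle\Big|\\
&\quad\le\|B\|\Big(\sum_{p,q,s}\|a_{sq}^*u'_p\|^2\Big)^{1/2}\Big(\sum_{p,q,r}\|a_{rp}^*u_q\|^2\Big)^{1/2}\\
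&\quad\le\frac kn\|B\|\,\|u'\|\,\|u\| .
\end{align*}
Taking $u'=\Delta(B)u$ proves \eqref{eq:Delta}.

\section{Proof of Lemma \ref{lem:lin}}\label{app:lin}
(i) Given numbers with $\re e_{12}>0>\re(e_{11}+e_{22})$, define $\Gamma$ by
\begin{equation}\label{eq:Gam}
\Gamma^{-1}=\bar K+\blk\{e_{12}I_M,\,-\tfrac1n(e_{11}+e_{22})I_N\}.
\end{equation}
The right side has positive definite real part, so $\re\Gamma\succ0$. It is the rescaling \eqref{eq:K} of
\[
Z=\begin{pmatrix}(z-e_{12})I&0&-\bar H_1\\0&-(1+e_{12})I&-\bar H_2\\-\bar H_1^H&-\bar H_2^H&D-(e_{11}+e_{22})I\end{pmatrix}.
\]
Eliminating the second block of $Z$ changes the last diagonal block to $A_1$. Eliminating the first block instead changes it to $D-A_2$. Both are invertible, since $\re A_1\succ0\succ\re A_2$. By the Schur complement formula, the expressions for $E_{1,1}$, $E_{2,2}$, $E_{1,2}$ in \eqref{eq:sys} are the diagonal parts of the three diagonal blocks of $Z^{-1}$.

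Thus \eqref{eq:sys} says that $\diag\{\Gamma\}=\blk\{-E_{1,1},-E_{2,2},nE_{1,2}\}$. Under this relation, the last term of \eqref{eq:Gam} is $\eta(\Gamma)$, which gives \eqref{eq:dyson}. Conversely, a solution of \eqref{eq:dyson} defines $E_{i,j}$ by this relation. Their traces have the required signs and satisfy \eqref{eq:Gam}, so \eqref{eq:sys} holds.

(ii) The matrix in \cite{Rao} is
\[
\mathbf C-\mathbf J=\begin{pmatrix}\mathbf B&-\mathbf X_2^H&0&-I\\-\mathbf X_2&-I&0&0\\0&0&-\mathbf X_1&I\\-I&0&I&0\end{pmatrix}.
\]
Here $\mathbf B=\blk\{zI_{M_1},0\}$ and $\mathbf X_1=\left(\begin{smallmatrix}0&H_1\\H_1^H&0\end{smallmatrix}\right)$. The square matrix $\mathbf X_2$ is zero except for its lower right corner, which is $H_2$, with the rows $\epsilon F$ appended if $M_2<N$. The last two blocks form a pivot with inverse $\left(\begin{smallmatrix}0&I\\I&\mathbf X_1\end{smallmatrix}\right)$, and eliminating them replaces $\mathbf B$ by $\mathbf B-\mathbf X_1$. Next eliminate the coordinates of the second block that do not correspond to rows of $H_2$. The pivot is $-I$, and the only effect is to add $D$ to the $N\times N$ block of $\mathbf B-\mathbf X_1$. What remains is $T$, up to the order of the blocks. Elimination with an invertible pivot preserves invertibility and the remaining blocks of the inverse.

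\section{Proof of Lemma \ref{lem:sol}}\label{app:sol}
We first prove the bounds for any solution $\Gamma$. Put
\begin{gather*}
Y=\re\Gamma^{-1},\qquad Y_0=\re\bar K=\blk\{\re\Lambda,D/n\},\\
\Phi(B)=\eta(\Theta^HB\Theta).
\end{gather*}
The map $\Phi$ preserves the semidefinite order. Since $\Theta^HY\Theta=\re\Gamma$, the real part of \eqref{eq:dyson} is
\begin{equation}\label{eq:Y}
Y=Y_0+\Phi(Y).
\end{equation}

Subtract the trace of $(\Gamma\Gamma^{-1})_{NN}=I_N$ from that of $(\Gamma^{-1}\Gamma)_{MM}=I_M$. The terms containing $\bar H$ cancel, as do those containing $\eta$, and we obtain
\[
\Tr(\Lambda\Gamma_{MM})=d+\tfrac1n\Tr(D\Gamma_{NN}).
\]
The right side has real part at least $d$, so $d\le\lambda\sqrt n\,\|\Gamma_{MM}\|_F$ in the Frobenius norm. Since $(Y_0)_{MM}\succeq\kappa I$, it follows that
\[
\Phi(Y_0)_{NN}\succeq\frac\kappa n\|\Gamma_{MM}\|_F^2\,I\succeq cI .
\]
Together with \eqref{eq:Y} and $\kappa\ge c$, this gives
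\begin{equation}\label{eq:gap}
cI\preceq Y_0+\Phi(Y_0)\preceq Y ,
\end{equation}
and hence $\|\Gamma\|\le1/c$. Iterating \eqref{eq:Y} yields
\[
\sum_{j\ge1}\Phi^j(Y_0)\preceq\Phi(Y)=\eta(\re\Gamma)\preceq c^{-1}I .
\]
By \eqref{eq:gap}, $\sum_{j\ge1}\Phi^j(I)\preceq2c^{-2}I$. So $P=\sum_{j\ge0}\Phi^j(I)$ satisfies \eqref{eq:P}.

For existence, let $0<\delta\le\kappa$ and replace $D$ by $D+n\delta I$, so that $\re\bar K\succeq\delta I$. Then $B\mapsto(\bar K+\eta(B))^{-1}$ maps the compact convex set $\{B:\re B\succeq0,\ \|B\|\le1/\delta\}$ continuously into itself. Brouwer's theorem gives a solution $\Gamma_\delta$. The bounds $\|\Gamma_\delta\|\le1/c$ and $\re\Gamma_\delta^{-1}\succeq cI$ do not depend on $\delta$. Any limit point as $\delta\to0$ therefore solves \eqref{eq:dyson}.

\section{Proof of Lemma \ref{lem:inv}}\label{app:inv}
Let $\sigma>0$ be the least singular value of $H/\sqrt n$. Take a unit vector $\xi=(\xi_M,\xi_N)$, and suppose that $t=\|K\xi\|\le1$. Then $\kappa\|\xi_M\|^2\le\re(\xi^HK\xi)\le t$. The first block row of $K$ gives
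\[
\sigma\|\xi_N\|\le t+\lambda\|\xi_M\|\le2\lambda\sqrt{t/\kappa}.
\]
Hence $1\le(t/\kappa)(1+4\lambda^2\sigma^{-2})$, which also holds if $t>1$. Thus $K$ is invertible and
\begin{equation}\label{eq:Kinv}
\|K^{-1}\|\le\kappa^{-1}(1+4\lambda^2\sigma^{-2}).
\end{equation}

We bound $\sigma$ by the usual distance-to-a-subspace argument. Let $Q=(H^HH)^{-1}$, and fix a unit vector $v\in\C^N$. Then $\zeta=1/(v^HQv)$ is the squared distance from $Hv$ to the image of $v^\perp$ under $H$. This subspace is independent of $Hv$ and has codimension $d+1$. Conditionally on it, $\zeta$ is the squared norm of a shifted standard complex Gaussian vector in $\C^{d+1}$. Whatever the shift, $\E\,\mathrm e^{-s\zeta}\le(1+s)^{-d-1}$ for $s\ge0$. Therefore
\[
\E(v^HQv)^d\le\frac1{(d-1)!}\int_0^\infty\frac{s^{d-1}\,ds}{(1+s)^{d+1}}=\frac1{d!}.
\]
Now $v^HQv\ge\|Q\|\,|v^Hv_0|^2$, where $v_0$ is a top unit eigenvector of $Q$. The average of $|v^Hv_0|^{2d}$ over the unit sphere is $\binom{N+d-1}{d}^{-1}\ge d!/n^d$. Averaging over $v$ gives
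\[
\E\,\sigma^{-2d}=n^d\,\E\|Q\|^d\le(n^d/d!)^2\le(\mathrm en/d)^{2d}.
\]
For $d\ge2$ this implies $(\E\,\sigma^{-4})^{1/2}\le\mathrm e^2n^2/d^2$. The lemma follows from \eqref{eq:Kinv} and $1+4\mathrm e^2<31$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $\Gamma$ be any solution of \eqref{eq:dyson}; one exists by Lemma~\ref{lem:sol}. For $P$ as in \eqref{eq:P}, write $\|u\|_P^2=\langle u,Pu\rangle$. For a unit vector $v\in\C^n$, set
\[
u_k=(-\Gamma a)^k\,\Gamma v,\qquad k\ge0 .
\]
Since $a^*$ annihilates constant vectors, $u_k$ is orthogonal to all constant vectors for $k\ge1$.

\subsubsection{The free model}
For $\Theta\in\{\Gamma,\Gamma^H\}$, \eqref{eq:a} and \eqref{eq:P} give
\[
(\Theta a)^*P(\Theta a)=P-I\preceq(1-c^2/3)P .
\]
So $\Theta a$ is a strict contraction in an equivalent norm. Hence $I+\Gamma a$ and $I-a^*\Gamma=(I-\Gamma^Ha)^*$ are invertible, and by \eqref{eq:fact} so is $K$. Since $(I-a^*\Gamma)v=v$,
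\[
K^{-1}v=(I+\Gamma a)^{-1}\Gamma v=\sum_{k\ge0}u_k .
\]
Projecting onto the constant vectors gives $\phi(K^{-1})=\Gamma$. The left side does not depend on which solution was chosen, so the solution is unique. By Lemma~\ref{lem:lin}(i), this proves (a) and (b).

\subsubsection{The Gaussian model}
Take $\Theta=\Gamma$ and $m=\lceil c^4n/6\rceil\le n$. The vector $u_k$ has degree at most $k$, and $\|\Gamma^HP\Gamma\|\le3c^{-4}$. For $k<m$, \eqref{eq:a}, \eqref{eq:Delta} and \eqref{eq:P} give
\begin{align*}
\|u_{k+1}\|_P^2&=\langle u_k,(P-I+\Delta(\Gamma^HP\Gamma))u_k\rangle\\
&\le\|u_k\|_P^2-\tfrac12\|u_k\|^2\le(1-c^2/6)\|u_k\|_P^2 .
\end{align*}
Since $\|u_0\|_P\le2c^{-2}$, we obtain, with $\beta=c^2/12$,
\begin{equation}\label{eq:decay}
\|u_k\|\le2c^{-2}\mathrm e^{-\beta k},\qquad0\le k\le m .
\end{equation}

Let $u=u_0+\dots+u_m$, so that $\E u=\Gamma v$. The sum telescopes to $\Gamma^{-1}(I+\Gamma a)u=v+au_m$. By \eqref{eq:fact} and \eqref{eq:a}, $Ku=v+w$, where
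\[
w=(a-\eta(\Gamma))u_m+\sum_{k<m}\Delta(\Gamma)u_k .
\]
Lemma~\ref{lem:a} with $B=I$ gives $\|au_m\|^2\le2\|u_m\|^2$. We now use \eqref{eq:Delta} and \eqref{eq:decay}, with $\mathrm e^{-\beta m}\le1/(\beta m)$ and $\sum_kk\mathrm e^{-\beta k}\le\beta^{-2}$:
\begin{align*}
\|w\|&\le\frac3c\|u_m\|+\frac1{cn}\sum_{k<m}k\|u_k\|\\
&\le\frac2{c^3}\Big(\frac3{\beta m}+\frac1{\beta^2n}\Big)\le\frac{720}{c^9n}.
\end{align*}
Finally, $Ku=v+w$ is an identity between random vectors, so $\Gamma v-\E\{K^{-1}\}v=\E\{K^{-1}w\}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:inv}, its Euclidean norm is at most $31\|w\|/c$. As $v$ is arbitrary,
\[
\|\E\{K^{-1}\}-\Gamma\|\le\frac{C_0}{c^{10}n},\qquad C_0=31\cdot720 .
\]
Taking diagonal parts and undoing the rescaling \eqref{eq:K} proves (c).

\section{Proof of Theorem \ref{thm:G}}\label{app:G}
For $D=0$, the Schur complement formula gives
\[
(T^{-1})_{11}=\frac Iz+\frac1{z^2}H_1\Big(H_2^HH_2-\frac1zH_1^HH_1\Big)^{-1}H_1^H .
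\]
Exactly $\min\{M_1,N\}$ of the $\alpha_j$ are nonzero, so the GSVD yields
\begin{align*}
\Tr(T^{-1})_{11}&=\frac{M_1}z+\sum_{j=1}^N\frac{\alpha_j}{z(z(1-\alpha_j)-\alpha_j)}\\
&=\frac{\max\{M_1-N,0\}}z+\sum_{j=1}^S\frac1{z-\omega_j}.
\end{align*}
The bound follows from Theorem~\ref{thm:main}(c) and $M_1\le n$. If $(z_j,D_j)\to(z,D)$ with $\re z<0$, the corresponding solutions of \eqref{eq:dyson} are bounded by Lemma~\ref{lem:sol}, and every limit point solves \eqref{eq:dyson} at $(z,D)$. Uniqueness gives continuity.

\section{Proof of Theorem \ref{thm:all}}\label{app:all}
Append $k\le n$ independent centered Gaussian rows $W$ to $H_2$, and mark the enlarged problem by primes. Eliminating the new coordinates of $T'$ replaces $D$ by $D+W^HW$. So $(T^{-1})_{11}$ and $(T'^{-1})_{11}$ differ by a matrix of rank at most $k$. Each has norm at most $1/\kappa$, because $K\xi=(f,0)$ implies $\kappa\|\xi_M\|^2\le\re(\xi_M^Hf)$. Their traces thus differ by at most $2k/\kappa$.

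A standard amplification transfers this bound to the deterministic solutions. For an integer $t\ge2$, replace $\bar H_i$, $D$ and $k$ by $\sqrt t\,\bar H_i\otimes I_t$, $tD\otimes I_t$ and $tk$. The solution of \eqref{eq:dyson} becomes $\Gamma\otimes I_t$. Hence $e_{11}$ and $e_{11}'$ are multiplied by $t$, while $c$ and $c'$ are unchanged. Theorem~\ref{thm:main}(c) gives $t|e_{11}-e_{11}'|\le2tk/\kappa+O(1)$ as $t\to\infty$, so $|e_{11}-e_{11}'|\le2k/\kappa$.

For $k\ge1$ we have $d'\ge2$ and $c'\ge\kappa k^2/(4\lambda^2n^2)$. Applying Theorem~\ref{thm:main}(c) to $T'$,
\[
|\E\Tr(T^{-1})_{11}-e_{11}|\le\frac{4k}\kappa+C_0\Big(\frac{4\lambda^2}\kappa\Big)^{10}\Big(\frac nk\Big)^{20}.
\]
Choose $k=\lceil n^{20/21}\rceil$.

\begin{thebibliography}{99}
\bibitem{Chen} Z. Chen, Z. Ding, X. Dai, and R. Schober, ``Asymptotic performance analysis of GSVD-NOMA systems with a large-scale antenna array,'' arXiv:1805.09066, 2018.
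\bibitem{Rao} C. Rao, Z. Ding, K. Cumanan, and X. Dai, ``Asymptotic performance of the GSVD-based MIMO-NOMA communications with Rician fading,'' arXiv:2309.09711, 2023.
\bibitem{Wang} S. Wang, Z. Zheng, J. Guo, Z. Fei, and Z. Sun, ``Analysis and optimization of multiple-STAR-RIS assisted MIMO-NOMA with GSVD precoding: An operator-valued free probability approach,'' arXiv:2411.09130, 2024.
\bibitem{Lu} A.-A. Lu, X. Gao, and C. Xiao, ``Free deterministic equivalents for the analysis of MIMO multiple access channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 8, 2016.
\bibitem{BMS} S. Belinschi, T. Mai, and R. Speicher, ``Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem,'' \emph{J. Reine Angew. Math.}, vol. 732, 2017.
\bibitem{HLN} W. Hachem, P. Loubaton, and J. Najim, ``Deterministic equivalents for certain functionals of large random matrices,'' \emph{Ann. Appl. Probab.}, vol. 17, no. 3, 2007.
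\bibitem{Dumont} J. Dumont, W. Hachem, S. Lasaulce, P. Loubaton, and J. Najim, ``On the capacity achieving covariance matrix for Rician MIMO channels: An asymptotic approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 3, 2010.
\bibitem{EKN} L. Erd\H{o}s, T. Kr\"uger, and Y. Nemish, ``Scattering in quantum dots via noncommutative rational functions,'' arXiv:1911.05112, 2019.
\bibitem{LVP} H. Latourelle-Vigeant and E. Paquette, ``Dyson equation for correlated linearizations and test error of random features regression,'' arXiv:2312.09194, 2023.
\bibitem{VDN} D. Voiculescu, K. Dykema, and A. Nica, \emph{Free Random Variables}. Amer. Math. Soc., 1992.
\bibitem{Haagerup} U. Haagerup, ``On Voiculescu's R- and S-transforms for free non-commuting random variables,'' in \emph{Free Probability Theory}, Fields Inst. Commun., vol. 12, 1997.
\bibitem{Lehner} F. Lehner, ``Computing norms of free operators with matrix coefficients,'' \emph{Amer. J. Math.}, vol. 121, no. 3, 1999.
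\bibitem{GG} R. Gopakumar and D. J. Gross, ``Mastering the master field,'' \emph{Nucl. Phys. B}, vol. 451, pp. 379--415, 1995.
\bibitem{HS} M. B. Halpern and C. Schwartz, ``Infinite-dimensional free algebra and the forms of the master field,'' \emph{Int. J. Mod. Phys. A}, vol. 14, no. 29, pp. 4653--4685, 1999.
\bibitem{BKNPW} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti, and R. Wang, ``Matrix concentration and equivalent operators on Fock spaces,'' arXiv:2610.01982, 2026.
\bibitem{HRS} J. W. Helton, R. Rashidi Far, and R. Speicher, ``Operator-valued semicircular elements: Solving a quadratic matrix equation with positivity constraints,'' \emph{Int. Math. Res. Not.}, 2007.
\end{thebibliography}

\end{document}
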